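# THE PRICE OF SAMPLING IN CONTEXTUAL SWAP REGRET

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A randomized forecaster can be audited on the predictions it issued or on the distributions it drew them from. For square loss and affine comparators of fixed dimension, both audits have minimax contextual swap regret $\widetilde\Theta(T^{1/3})$. We show that this agreement fails for general comparator classes, even against an oblivious adversary. If distribution-weighted regret has horizon exponent $a$, known reductions place the realized exponent $b$ between $a$ and $(1+a)/(3-a)$. For $1/2\le a<1$, we attain every such pair. Each example is a fixed nonconvex class that contains the affine ball and takes unclipped values in $[-3,3]$. When contexts do not repeat, we attain every such pair with $1/3\le a<1$. When they may repeat, one class keeps distribution-weighted regret at $\widetilde\Theta(T^{1/3})$ while forcing realized regret $\Omega(T^{11/29})$. A polynomial gap also occurs for finite $[0,1]$-valued classes that depend on the horizon.

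## 1 INTRODUCTION

Contextual swap regret groups the rounds of a forecasting run by predicted value and lets an auditor choose the best comparator for each group (Garg et al., 2024). *Realized* regret assigns each round to the value that was drawn. *Pseudo* regret divides the round among values in proportion to their probabilities. A common approach controls the second quantity and then converts the guarantee to the first.

For bounded linear comparators, the conversion of Luo et al. (2025) raises the horizon exponent from $1/3$ to $3/5$. Anonymous (2027) removes this loss for the affine ball, using its finite dimension and its closure under pulling a comparator toward a constant. Only the curvature of square loss is needed to absorb the variance in that argument. Could a better analysis, or a different learner, make sampling free for every comparator class?

We prove that it cannot. Our comparators are accurate on a limited number of contexts and poor on all others. Under pseudo regret, a learner can give each prediction value a little probability from many contexts. No such comparator covers them all, and its losses outweigh what it gains by fitting noise. A realized record contains only whole rounds. Collecting that many contexts under one value then requires large prediction errors, which the identity comparator detects.

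Our contributions are as follows.

- **The attainable exponents.** For $1/2\le a<1$ and $a\le b\le(1+a)/(3-a)$, a fixed bounded class has minimax pseudo regret $\widetilde\Theta(T^a)$ and minimax realized regret $\widetilde\Theta(T^b)$ (Corollary 6). For example, $T^{1/2}$ can become $T^{3/5}$. With distinct contexts the result extends to $a\ge1/3$, and $T^{1/3}$ can become $T^{1/2}$.
- **A gap at the affine rate.** On arbitrary oblivious sequences, enlarging the affine ball can leave the pseudo exponent at $1/3$ and raise the realized exponent to at least $11/29$ (Theorem 8).
- **Comparators within the label range.** The classes above are unclipped. For each large $T$, a finite $[0,1]$-valued class has pseudo regret $\widetilde O(T^{7/27})$ and realized regret $\Omega(T^{1/3})$ (Theorem 9).

The lower bounds cover all randomized learners. The classes are nonconvex, and their upper bounds use a minimax theorem, so we make no efficiency claim.

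## 2 Background and Motivation

**Contextual swap regret.** Garg et al. (2024) reduce this benchmark to online regression, following Blum & Mansour (2007) and Ito (2020). Mean-preserving rounding makes the discretization cost quadratic (Fishelson et al., 2025; Luo et al., 2025). Anonymous (2027) determines the realized rate for affine balls up to logarithms. Okoroafor (2026) obtains realized regret $\widetilde O(T^{1/3}\log^{2/3}|\mathcal F|)$ for finite classes without convexity. These results bound realized regret by the size of the class. We ask how well it is bounded by the optimal pseudo regret of the same class.

**Distributions and sampled actions.** The closest earlier separation concerns $n$ unstructured actions. Small constant average swap regret of distributions takes only $\operatorname{polylog}(n)$ rounds (Dagan et al., 2024; Peng & Rubinstein, 2024). For sampled actions against an adaptive adversary, it takes $\Omega(n)$ rounds (Blum & Mansour, 2007; Ito, 2020). Our adversary never sees a prediction, and the loss is always squared error. We know of no earlier polynomial separation in this setting.

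**Techniques.** Revealing conditional means through a minimax theorem is due to Hart (2025). Using later forecasts to repair earlier buckets appears in Qiao & Valiant (2021) and Dagan et al. (2025). We borrow the term *specialist* from Freund et al. (1997), although ours are charged while asleep. The hard sequences adapt those of Anonymous (2027) and Collina et al. (2026). The comparator classes and the repair by fractions of rounds are new here.

Table 1: **Minimax rates against oblivious sequences.**

| Source | Class and sequences | Pseudo | Realized |
|---|---|---|---|
| Luo et al. (2025); Anonymous (2027) | Affine, fixed dimension | $\widetilde\Theta(T^{1/3})$ | $\widetilde\Theta(T^{1/3})$ |
| Corollary 6 | Fixed class | $\widetilde\Theta(T^{1/2})$ | $\widetilde\Theta(T^{3/5})$ |
| Corollary 6 | Fixed class, distinct contexts | $\widetilde\Theta(T^{1/3})$ | $\widetilde\Theta(T^{1/2})$ |
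| Theorem 8 | Fixed class | $\widetilde\Theta(T^{1/3})$ | $\Omega(T^{11/29})$ |
| Theorem 9 | $[0,1]$-valued, depends on $T$ | $\widetilde O(T^{7/27})$ | $\Omega(T^{1/3})$ |

## 3 Problem Setting

**Online protocol.** The adversary fixes at most $T$ pairs $(x_t,y_t)$ with $y_t\in[0,1]$. The learner knows $T\ge2$. It sees $x_t$, predicts $z_t\in[0,1]$, and then sees $y_t$. The *unrestricted model* admits every such sequence. The *distinct model* admits those in which no context repeats. Write $Z_N=\{0,1/N,\dots,1\}$ and
$$\Delta_t(p,v)=(p-y_t)^2-(v-y_t)^2 .$$

**Realized and pseudo regret.** A *rule* maps each history $(x_{1:t},y_{1:t-1})$ deterministically to a finitely supported distribution $P_t$ on $[0,1]$. For a nonempty bounded class $\mathcal F$, set
$$\mathrm{SReg}=\sum_p\sup_{f\in\mathcal F}\sum_{t:z_t=p}\Delta_t(p,f(x_t)),\qquad
\mathrm{PSReg}=\sum_p\sup_{f\in\mathcal F}\sum_tP_t(p)\Delta_t(p,f(x_t)).$$
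Each prediction value is a *bucket*. Merging buckets cannot increase the benefit of choosing comparators separately. In either model, define
$$U(T)=\inf_{\text{rules}}\ \sup_{\text{sequences}}\mathrm{PSReg},\qquad
V(T)=\inf_{\text{randomized learners}}\ \sup_{\text{sequences}}\mathbb E\,\mathrm{SReg}.$$
The pseudo exponent is $a=\limsup_T\log(1+U(T))/\log T$. The realized exponent $b$ is defined from $V$ in the same way.

**Comparators.** Contexts lie in $[0,1]$. Let $\mathcal L=\{x\mapsto\theta_1x+\theta_0:\|\theta\|_2\le1\}$ be the affine ball. Fix $0<\alpha\le\beta$. For each *tier* $k\ge1$, put
$$\epsilon_k=2^{-k},\qquad K_k=\lceil\epsilon_k^{-\alpha}\rceil,\qquad M_k=\lceil\epsilon_k^{-\beta}\rceil .$$
Let $X_k\subset[1/4,1/2]$ be an arithmetic progression with $M_k$ terms and step $1/(4M_k)$. Choose the starting points successively so that these sets are disjoint.

A *specialist of tier $k$* is a function $f$ with an *awake set* $A\subseteq X_k$, $|A|\le K_k$, such that
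$$|f(x)-x|\le\epsilon_k\quad(x\in A),\qquad f(x)=3\quad(x\notin A).$$
The class $\mathcal F_{\alpha,\beta}$ consists of $\mathcal L$ and all specialists. It does not depend on $T$. Asymptotic notation may hide dependence on $\alpha,\beta$, and tildes hide powers of $\log T$.

## 4 Algorithm and Upper Bound

We first record the largest possible gap. The upper inequality below combines Ito's reduction with mean-preserving rounding, and we claim no novelty for it. Appendix A proves the statements of this section.

**Proposition 1 (General conversion).** *In either model, every bounded class satisfies $a\le b\le(1+a)/(3-a)$.*

To bound the regret of our classes, we may assume that the law of the sequence is known.

**Lemma 2 (Known means).** *Fix a finite set $Z\subset[0,1]$. Suppose that, for every finitely supported law on admissible sequences, some rule supported on $Z$ has $\mathbb E\,\mathrm{PSReg}\le H$. Then $U(T)\le H$. If these rules use only point masses, then $V(T)\le H$.*

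Given such a law, let $\mu_t=\mathbb E[y_t\mid x_{1:t},y_{1:t-1}]$. Fix $N\le T$ and $\Lambda=C_0\log T$ for a large constant $C_0$, and put $\eta_k=100\Lambda\epsilon_k$. Tier $k$ is *active* if $\epsilon_k>N^{-2}$ and $\eta_k\le1/2$. For $x\in X_k$ in an active tier, define
$$\rho(p,x)=|p-x|+\epsilon_k+\frac1N,\qquad
\tau(p,x,n)=\left\lfloor\min\left\{\sqrt n,\ \frac{\eta_k}{\rho(p,x)^2}\right\}\right\rfloor .$$
The integer $\tau$ measures, in units of $\eta_k$, what a specialist can gain from $n$ visits of context $x$ to bucket $p$. It grows by at most one per visit. The algorithm records each unit as a *ticket*, which later rounds repay.

**Algorithm 1** Fractional repair with known means

*Input:* resolution $N$ and positive integers $m_{k,j}$. On round $t$:

1. Let the *home* $p_t$ be a point of $Z_N$ nearest to $\mu_t$. Increment the count $n_{p_t,x_t}$.
2. If $x_t$ lies in an active tier $k$ and $\tau(p_t,x_t,n_{p_t,x_t})$ has increased, issue a ticket with home $p_t$. Otherwise go to step 5.
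3. Suppose this is the $j$th ticket issued with context $x_t$, over all homes. Partition $[0,1]$ into $m_{k,j}$ equal intervals, and let $I$ contain $p_t$. Append the ticket to queue $(k,j,I)$. Its *width* is $1/m_{k,j}$.
4. For each of the up to $2K_k$ tickets immediately before it in that queue, put probability $\eta_k/(2K_k)$ on that ticket's home. Call these masses *gifts*.
5. Put the remaining probability $h_t\ge1/2$ on $p_t$.

Tickets in one queue have distinct contexts. A ticket is *settled* if it has at least $2K_k$ successors in its queue, and *open* otherwise. Every specialist of tier $k$ sleeps through at least half of a settled ticket's gifts. The resulting loss pays for the ticket.

**Lemma 3 (Ticket accounting).** *Let $o_k$ be the final number of open tickets in tier $k$, and let $S_k$ be the sum of the squared widths of all its tickets. For $\mathcal F_{\alpha,\beta}$, Algorithm 1 satisfies*
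$$\mathbb E\,\mathrm{PSReg}=O\Big(\frac T{N^2}+N\Lambda^{1+\alpha}+\mathbb E\sum_{k\text{ active}}\eta_k(o_k+S_k)\Big).$$
*If step 4 is omitted, the bound holds with every ticket counted as open and with $S_k=0$.*

Wide queues leave fewer open tickets but move probability farther from the mean. Balancing these costs gives the following.

**Theorem 4 (Upper bounds).** *Consider $\mathcal F_{\alpha,\beta}$.*

1. *If $\alpha\ge2$ in the unrestricted model, or $\alpha\ge3/2$ in the distinct model, then $U(T)=\widetilde O(T^{1-1/\alpha})$ and $V(T)=\widetilde O(T^{1-1/\beta})$.*
2. *If $2\alpha+\beta\le3$, then $U(T)=\widetilde O(T^{1/3})$ in the unrestricted model.*

## 5 Lower Bounds and Minimax Rates

All hard sequences below have exactly $T$ rounds and are drawn before play. Appendices B and C contain the proofs.

**The instance with fresh contexts.** Present $T$ points of one tier, each once, with independent labels $y_t\sim\mathrm{Bernoulli}(x_t)$. A specialist can fit every label in a bucket with at most $K_k$ rounds. A larger bucket spans many contexts and loses to the identity.

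**Theorem 5 (Lower bounds).** *Let $\alpha\le\beta\le\alpha+1/2$. For $\mathcal F_{\alpha,\beta}$, in both models,*
$$U(T)\ge\frac{T^{1-1/\alpha}}{32},\qquad V(T)\ge\frac{T^{1-1/\beta}}{2048}.$$
*Moreover, under one law on sequences, every learner has $\mathrm{SReg}\ge T^{1-1/\beta}/2048-2\log(1/\delta)$ with probability at least $1-\delta$, for each $\delta\in(0,1)$.*

**Corollary 6 (Attainable exponents).** *Let $a<1$ and $a\le b\le(1+a)/(3-a)$. Assume $a\ge1/2$ in the unrestricted model, or $a\ge1/3$ in the distinct model. Then $\mathcal F_{1/(1-a),\,1/(1-b)}$ has*
$$U(T)=\widetilde\Theta(T^a),\qquad V(T)=\widetilde\Theta(T^b).$$
*In the distinct model, these are exactly the pairs with $a<1$ attained by bounded classes containing $\mathcal L$.*

On the upper boundary, average pseudo regret $\varepsilon$ takes $\widetilde\Theta(\varepsilon^{-\alpha})$ rounds, and average realized regret $\varepsilon$ takes $\widetilde\Theta(\varepsilon^{-\alpha-1/2})$ rounds. In this range, no conversion valid for all bounded classes improves on Proposition 1.

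**Repeated contexts.** For separations below pseudo exponent $1/2$ in the unrestricted model, we hide one bit in each context.

**Lemma 7 (Hidden bits).** *There is an absolute constant $C_1\ge1$ with the following property. Let $X\subset[1/4,1/2]$ be an arithmetic progression with $M\le T/16$ terms and step $1/(4M)$, and put $\gamma=\lceil T/M\rceil^{-1/2}$. Suppose $\mathcal F$ contains the identity. Suppose also that, for every $A\subseteq X$ with $|A|\le K$ and every $\sigma\in\{0,1\}^A$, some member equals $x+\gamma\sigma_x$ on $A$. If*
$$K^3\ge C_1M^2(\gamma M+\log T),$$
*then $V(T)\ge M/384-1$ in the unrestricted model.*

**Theorem 8 (A gap at the affine rate).** *In the unrestricted model, $\mathcal F_{8/9,\,11/9}$ has $U(T)=\widetilde\Theta(T^{1/3})$ and $V(T)=\Omega(T^{11/29})$.*

The value $3$ makes a sleeping specialist lose on every label. A gap remains when it loses only on average.

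**Theorem 9 (Comparators in $[0,1]$).** *For every sufficiently large $T$, there is a finite class of $[0,1]$-valued functions on a finite context set with $U(T)=\widetilde O(T^{7/27})$ and $V(T)=\Omega(T^{1/3})$ in the unrestricted model.*

## 6 Conclusion

Curvature of the loss does not by itself make sampling free. Minimax realized regret can exceed minimax pseudo regret by the full exponent that the general reduction allows. This holds for $1/2\le a<1$ on arbitrary oblivious sequences, and for $1/3\le a<1$ with distinct contexts. We have not determined the largest gap for $a<1/2$ when contexts repeat. At $a=1/3$, the supremum of realized exponents lies between $11/29$ and $1/2$. We also leave open whether a convex class containing the constants can have a polynomial gap.

## A Proof of the Upper Bounds

Throughout the appendices, $\xi_t=y_t-\mu_t$, and sums stop when the sequence ends. Conditionally, $\xi_t$ is centered and lies in an interval of length one. For predictable $\omega_t\in[0,1]$ and bounded predictable $s_t$, Hoeffding's lemma therefore gives
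$$\mathbb E\exp\Big(\frac12\sum_t\omega_t\big(2\xi_ts_t-s_t^2/4\big)\Big)\le1.\tag{A.1}$$

### A.1 Proof of Proposition 1

Round a randomized learner's predictions to $Z_T$. This merges buckets and adds at most one to its total loss. On a fixed sequence, the law of each rounded prediction depends only on the history, so these laws form a rule. Jensen's inequality bounds that rule's pseudo regret by the expected realized regret. Hence $U(T)\le V(T)+1$.

The other inequality is trivial for $a=1$, so fix $a<a'<1$. The mean of $P_t$ has external regret at most $\mathrm{PSReg}$. Doubling the horizon thus gives a deterministic learner with external regret $O(n^{a'})$ on every admissible sequence of length $n$.

Run one copy for each $p\in Z_N$, and let $g_{t,p}$ be its proposal for $x_t$. Round each proposal to its two neighboring grid points, preserving the mean. This defines a Markov chain on $Z_N$. Draw $z_t$ from a stationary distribution, and give the round only to copy $z_t$. Stationarity implies
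$$\mathbb E\big[(z_t-y_t)^2-(g_{t,z_t}-y_t)^2\big]\le\frac1{4N^2}.$$
Each copy receives an admissible subsequence. Summing their regrets and using concavity gives $V(T)=O(T/N^2+N^{1-a'}T^{a'})$. Take $N=\lceil T^{(1-a')/(3-a')}\rceil$ and let $a'\downarrow a$. □

### A.2 Proof of Lemma 2

The theorem of Fan (1953) permits exchanging a minimum over a compact convex set with a supremum over a convex set, when the payoff is continuous and convex in the first variable and linear in the second.

Rules supported on $Z$ form a product of simplices, which is compact and convex. On each sequence, pseudo regret is a continuous convex function of finitely many coordinates. Apply the theorem with finitely supported laws as the second set.

For the claim about $V$, use instead the weak-* compact set of Radon probability measures on point-mass rules. Expected realized regret is linear and continuous on this set, and the two regrets agree for each point-mass rule. □

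### A.3 Proof of Lemma 3

Call tier $k$ *negligible* if $\epsilon_k\le N^{-2}$. There are $O(\log T)$ other tiers, containing polynomially many contexts in $T$. Let $p+d_{p,k}(x)$ be the projection of $p$ onto $[x-\epsilon_k,x+\epsilon_k]$. This point lies between $p$ and $x$, hence in $[0,1]$.

**Concentration.** For large $C_0$, the following hold with probability at least $1-1/T$, for all $p\in Z_N$, all non-negligible $k$, and all $x\in X_k$. First,
$$\sum_tP_t(p)\big(2\xi_ts_t-s_t^2/4\big)\le\Lambda\tag{A.2}$$
for each of these choices:

- $s_t=g(x_t)-p$ with $g\in\mathcal L$;
- $s_t=d_{p,k}(x_t)$;
- $s_t=u\mathbf 1\{x_t=x\}$ with $|u|\le1$.

Second,
$$\Big|\sum_{t:(p_t,x_t)=(p,x)}h_t\xi_t\Big|\le\sqrt{n_{p,x}\Lambda}.\tag{A.3}$$
For (A.2), apply (A.1) and a union bound over $1/T$-nets for $g$ and $u$. Passing from the nets changes each sum by $O(1)$. For (A.3), apply Azuma's inequality to the first $n$ visits of each pair, for every $n\le T$. Since $\mathrm{PSReg}\le T$, failure contributes at most one in expectation. We work on this event.

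**Affine and negligible comparators.** Fix a bucket $p$ and put $D_p=\sum_tP_t(p)(\mu_t-p)^2$. For every real $s$,
$$\Delta_t(p,p+s)=2\xi_ts+2(\mu_t-p)s-s^2\le2(\mu_t-p)^2+2\xi_ts-s^2/2.\tag{A.4}$$
Thus an affine comparator gains at most $2D_p+\Lambda$. A negligible specialist gains at most $2/N^2$ more than the identity per unit of probability.

**Other specialists.** Fix a non-negligible specialist $f$ with awake set $A$, and drop the tier index. Write $d=d_{p,k}$. Set $u(x)=f(x)-p-d(x)$ on $A$, and $u(x)=0$ elsewhere. The projection gives $|u|\le2\epsilon$ and $ud\ge0$. The value $3$ loses at least $3$ more than any value in $[0,1]$. With $u,d$ evaluated at $x_t$, (A.4) yields
$$\Delta_t(p,f(x_t))\le2(\mu_t-p)^2+\Big[2\xi_td-\frac{d^2}4\Big]+\Big[2\xi_tu-\frac{u^2+d^2}4\Big]-3\cdot\mathbf 1\{x_t\notin A\}.\tag{A.5}$$
The first bracket has weighted sum at most $\Lambda$. The second is nonpositive off $A$. If the tier is inactive, then $K=O(\Lambda^\alpha)$, and (A.2) bounds the second sum by $K\Lambda$.

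**Home mass in an active tier.** Fix $x\in X_k$ with $n=n_{p,x}\ge1$, and abbreviate $\rho=\rho(p,x)$ and $\tau=\tau(p,x,n)$. By (A.3) and $h_t\ge1/2$, the home mass of this pair contributes at most $n/(8N^2)+R$ to the second bracket, where
$$R=2|u|\sqrt{n\Lambda}-\frac n8\big(u^2+d^2+N^{-2}\big).$$
We claim that $R\le\eta\tau/2$. Since $|p-x|\le|d|+\epsilon$, we have $\rho^2\le3(4\epsilon^2+d^2+N^{-2})$. Maximizing over $\sqrt n$ and then over $|u|\le2\epsilon$ gives
$$R\le\frac{8u^2\Lambda}{u^2+d^2+N^{-2}}\le\frac{96\epsilon^2\Lambda}{\rho^2}.$$
Also $R\le4\epsilon\sqrt{n\Lambda}$. Together these give $R\le4\epsilon\Lambda\min\{\sqrt n,\eta/\rho^2\}$.

If $\tau\ge1$, the last bound is at most $8\epsilon\Lambda\tau\le\eta\tau/2$. If $\tau=0$, then $\rho^2>\eta$. As $\epsilon\le1/200$, it follows that $d^2+N^{-2}\ge\eta/3-4\epsilon^2\ge32\Lambda\epsilon$. Hence $R\le4\epsilon\sqrt{n\Lambda}-4n\Lambda\epsilon\le0$, proving the claim.

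**Gifts.** Gifts from other tiers have contexts outside $A$, so their second brackets are nonpositive. Each ticket of this tier attracts mass at most $\eta$, on which the second bracket is at most $4\epsilon\le1/2$. Including home mass, the second bracket therefore costs at most $\eta$ per ticket of this tier with home $p$, plus $\sum_xn_{p,x}/(8N^2)$.

A settled ticket receives gifts from $2K$ distinct contexts, at least $K$ of them outside $A$. On those gifts, the last term of (A.5) contributes at most $-3\eta/2$. Different tickets receive separate portions of mass. Only open tickets therefore remain charged.

**Summation.** Each ticket gives away mass at most $\eta_k$, at distance at most its width from its home. Consequently,
$$\sum_pD_p\le\frac T{2N^2}+2\sum_{k\text{ active}}\eta_kS_k.$$
Summing the bucket bounds proves the lemma. Without gifts, the same argument charges every ticket and incurs no width term. □

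### A.4 Proof of Theorem 4

**Counting tickets.** Fix an active tier, drop its index, and put $J=4\eta N^2\ge1$. Suppose a context $x$ is visited $n$ times in total and issues $j\ge1$ tickets. We claim that
$$j\le J,\qquad j\le400\Lambda N,\qquad j^3\le16Jn.\tag{A.6}$$
For every $r>0$, at most $2Nr$ grid points have $\rho(p,x)\le r$, and
$$\sum_{p:\rho(p,x)>r}\rho(p,x)^{-2}\le4N/r.$$
Indeed, for $r\ge1/N$ the sum is at most $2(r^{-2}+N/r)$. The case $r=1/N$ includes every grid point and covers smaller $r$.

Every $\rho(p,x)$ exceeds both $1/N$ and $\epsilon$, which gives the first two claims. By Cauchy–Schwarz, $j\le\sqrt{2Nrn}+4\eta N/r$. Taking $r=8\eta N/j$ gives the third.

Below we use that $\epsilon>N^{-2}$, that each queue has at most $2K$ open tickets, and that there are $O(\log T)$ active tiers.

**Pseudo regret in part 1.** Take $N=\lceil T^{1/(2\alpha)}\rceil$. Since $\alpha\ge3/2$, each of $N$, $T/N^2$ and $N^{2\alpha-2}$ is $O(T^{1-1/\alpha})$.

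In the unrestricted model, take $m_{k,j}=\lceil J/j\rceil$. By (A.6), a tier has at most $2J(1+\log J)$ nonempty queues. For $\alpha\ge2$,
$$\eta\,o_k=\widetilde O(\eta KJ)=\widetilde O(\epsilon^{2-\alpha}N^2)=\widetilde O(N^{2\alpha-2}).$$
A context with $n$ visits and $j$ tickets contributes at most $\eta j^3/J^2\le4n/N^2$ to $\eta S_k$. Hence $\eta S_k\le4T/N^2$.

In the distinct model only $j=1$ occurs. Take $m_{k,1}=\lceil N\sqrt\epsilon\rceil$. For $\alpha\ge3/2$,
$$\eta\,o_k=\widetilde O(\epsilon^{3/2-\alpha}N)=\widetilde O(N^{2\alpha-2}),\qquad
\eta S_k\le\frac{\eta T}{N^2\epsilon}=\widetilde O(T/N^2).$$
Lemmas 2 and 3 give the bound on $U$ in both models.

**Realized regret in part 1.** Take $N=\lceil T^{1/(2\beta)}\rceil$ and omit gifts, so the rule uses point masses. A tier issues at most $MJ$ tickets in the unrestricted model and at most $M$ in the distinct model. Their costs are $\widetilde O(\epsilon^{2-\beta}N^2)$ and $\widetilde O(\epsilon^{1-\beta})$, respectively. Since $\beta\ge\alpha$, both are $\widetilde O(N^{2\beta-2})$. Lemmas 2 and 3 give the bound on $V$.

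**Part 2.** Take $N=\lceil T^{1/3}\rceil$ and $m_{k,j}=m=\lceil(M/K)^{1/3}\rceil$. By the middle bound in (A.6),
$$\eta(o_k+S_k)\le400\Lambda N\eta\,(2Km+M/m^2)=\widetilde O(N\epsilon K^{2/3}M^{1/3}).$$
This is $\widetilde O(N)$ when $2\alpha+\beta\le3$. Apply Lemmas 2 and 3 once more. □

## B Proof of the Lower Bounds

Any $n$ distinct points $x_i$ of a progression with step $1/(4M)$ satisfy
$$\sum_i(p-x_i)^2\ge\frac1n\sum_{i<j}(x_i-x_j)^2\ge\frac{n^3-n}{192M^2}\qquad\text{for every }p.\tag{B.1}$$
We condition on the learner's random seed, which makes its predictions predictable.

### B.1 Proof of Theorem 5

Let $k$ be the smallest tier with $\epsilon_k^{-\beta}\ge T$, and drop its index. Then $\epsilon\ge T^{-1/\beta}/2$ and $M\ge T$. Present the first $T$ points of $X_k$, with independent labels $y_t\sim\mathrm{Bernoulli}(x_t)$.

In a bucket with at most $K$ rounds, use the specialist that equals $x_t+(\epsilon/4)\operatorname{sign}(y_t-x_t)$ on its contexts. Since $|y_t-x_t|\ge1/4$, it beats the identity by at least $\epsilon/8-\epsilon^2/16\ge\epsilon/16$ per round. In every other bucket, use the identity.

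Let $T_0$ count the rounds in buckets of the first kind, and put $s_t=z_t-x_t$. Then
$$\mathrm{SReg}\ge\frac{\epsilon T_0}{16}+\frac34\sum_ts_t^2-\sum_t\big(2\xi_ts_t-s_t^2/4\big).$$
By (B.1), $\sum_ts_t^2\ge(T-T_0)K^2/(192M^2)$. Also $K^2/M^2\ge\epsilon^{2(\beta-\alpha)}/4\ge\epsilon/4$. The first two terms thus total at least $T\epsilon/1024$. The subtracted sum has nonpositive mean. By (A.1), it is at most $2\log(1/\delta)$ with probability at least $1-\delta$. This proves both realized bounds.

For pseudo regret, use the smallest tier with $\epsilon_k^{-\alpha}\ge T$. Now one specialist covers all $T$ contexts. It beats the identity by $T\epsilon_k/16\ge T^{1-1/\alpha}/32$, and the identity has nonnegative expected gain against every rule. □

### B.2 Proof of Corollary 6

With $\alpha=1/(1-a)$ and $\beta=1/(1-b)$, the condition on $b$ is exactly $\alpha\le\beta\le\alpha+1/2$. Theorems 4 and 5 give the rates.

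By Proposition 1, it remains to check that every class containing $\mathcal L$ has $U(T)=\Omega(T^{1/3})$. Anonymous (2027, Appendix C, with $d=R=1$) gives a fixed context schedule in $(2/5,3/5)$, a law on hidden signs and labels, and a map from predictions to $\mathcal L$ that depends only on the signs. This map has expected gain $\Omega(T^{1/3})$ against every learner.

Apply that result to a learner sampling from a rule. The map does not depend on the draws, so its expected distribution-weighted gain is the same. For the distinct model, perturb the scheduled contexts by at most $T^{-2}$ and keep the labels. The gain changes by $O(1/T)$. □

### B.3 Proof of Lemma 7

Draw independent uniform bits $(\sigma_x)_{x\in X}$. Cycle through $X$ for $T$ rounds, with Bernoulli labels of means $\mu_t=x_t+\gamma\sigma_{x_t}\in[1/4,3/4]$. Put $r=\gamma^{-2}\ge16$. Each context occurs $r-1$ or $r$ times. Let bucket $p$ have $n_p$ rounds, and set
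$$B_p=\sum_{t:z_t=p}(p-\mu_t)^2,\qquad B=\sum_pB_p.$$

**Estimation error.** Fix $x$ and condition on the other bits. Before any of the first $\lceil r/12\rceil$ visits to $x$, the histories under the two values of $\sigma_x$ have KL divergence at most $(r/12)(16\gamma^2/3)<1/2$. By Pinsker's inequality, every test of $\sigma_x$ errs with probability at least $1/4$. Thresholding the prediction at $x+\gamma/2$ is such a test, and an error costs at least $\gamma^2/4$. Hence $\mathbb EB\ge M/192$.

**The comparators.** Call a bucket *wide* if it contains more than $K$ contexts. Use the identity in wide buckets and a comparator matching the true means elsewhere. With $s_t=\gamma\sigma_{x_t}$,
$$\mathrm{SReg}\ge\sum_t\Delta_t(z_t,\mu_t)-\sum_{p\text{ wide}}W_p,\qquad W_p=\sum_{t:z_t=p}(s_t^2+2\xi_ts_t).$$
The first sum has expectation $\mathbb EB$. Condition on the bits and index buckets by order of first use. By (A.1) and a union bound, with probability at least $1-1/T$ every bucket has $W_p\le2n_p\gamma^2+4\log T$.

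**Wide buckets.** At most $r(40\gamma M+1)$ rounds have $|p-x_t|\le5\gamma$. Each other round of bucket $p$ adds at least $16\gamma^2$ to $B_p$. Thus
$$n_p\gamma^2\le40\gamma M+1+B_p/16.$$
For a wide bucket, (B.1) gives
$$\frac{K^3}{192M^2}\le2B_p+2n_p\gamma^2\le3B_p+80\gamma M+2.$$
For large $C_1$, the hypothesis then forces $B_p\ge3(80\gamma M+2+4\log T)$. On the event above, $W_p\le B_p/8+B_p/3\le B_p/2$. Off that event, the subtracted sum is at most $T$. Therefore $\mathbb E\,\mathrm{SReg}\ge\mathbb EB/2-1$. □

### B.4 Proof of Theorem 8

Here $2\alpha+\beta=3$, so Theorem 4 and Appendix B.2 give $U(T)=\widetilde\Theta(T^{1/3})$.

Put $c=1/(16C_1)$. For large $T$, take the largest tier with $M\le c^2\epsilon^2T$. Then $\epsilon^{-29/9}=\Theta(T)$, $M=\Theta(T^{11/29})$, and $\gamma\le c\epsilon$. Moreover,
$$K^3\ge\epsilon^{-8/3}\ge\epsilon M^3/8.$$
We have $C_1\gamma M^3\le\epsilon M^3/16$. Since $\epsilon M\ge\epsilon^{-2/9}$ grows polynomially in $T$, eventually $C_1M^2\log T\le\epsilon M^3/16$ as well. Lemma 7 applies. □

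## C Proof of Theorem 9

Take $M=\lceil T^{1/3}\rceil$, and let $X,\gamma$ be as in Lemma 7. Let $K$ be the least integer satisfying its inequality, so $K=\widetilde\Theta(M^{2/3})$. The class $\mathcal G$ on $X$ contains the identity and every function that takes a value in $\{x,x+\gamma\}$ on at most $K$ contexts and equals $1$ elsewhere. Lemma 7 gives $V(T)=\Omega(T^{1/3})$. Also $\log|\mathcal G|=O(K\log T)$.

For the upper bound we use Lemma 2. Put
$$N=\lceil M^{1/9}\rceil,\qquad w=1/N,\qquad L=20K,\qquad Q=\lceil20\Lambda\rceil,$$
where $\Lambda$ is a large multiple of $\log T$. We treat the buckets below as separate even when their values coincide, which can only increase pseudo regret.

**Homes.** A round is *public* if $|\mu_t-x_t|>5w$. Its home is $1$ if $\mu_t\ge1-4w$, and otherwise a nearest point of $Z_N$.

The other rounds are *private*. Each context $x$ owns three private buckets, with values $x$, $x+\gamma/2$ and $x+\gamma$. These three types serve rounds with $\mu_t-x$ in $(-\infty,\gamma/3]$, $(\gamma/3,2\gamma/3]$ and $(2\gamma/3,\infty)$, respectively.

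For large $T$, each home $p$ satisfies $(\mu_t-p)/(v-p)\le1/3$ for all $v\in\{x_t,x_t+\gamma,1\}\setminus\{p\}$. For a private home and $v\ne1$, this follows from the thresholds. For a rounded public home, $|\mu_t-p|\le w/2$ and $|v-p|\ge3w$. In the remaining cases, $|\mu_t-p|\le6w$ and $|v-p|\ge1/2-\gamma$. It follows that
$$\Delta_t(p,v)\le2\xi_t(v-p)-(v-p)^2/4.$$
By (A.1), the gain $G$ of a fixed comparator over the homes, on any predictably selected rounds, satisfies
$$\mathbb Ee^{G/2}\le1.\tag{C.1}$$

**The rule.** The first $Q$ rounds assigned to each private bucket are tickets. All other rounds are *ordinary* and put their full mass at home. Partition $[0,1]$ into $N$ equal intervals. A bucket's $j$th ticket joins the queue indexed by $j$, the bucket's type, and the interval containing its context. It gives mass $1/L$ to the home of each of its up to $L$ immediate predecessors and leaves any remainder at home. There are at most $3QN$ queues, each with distinct contexts.

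**Public buckets.** These receive no gifts. By (C.1), their total expected regret is at most $2(N+1)\log|\mathcal G|=\widetilde O(KN)$.

**Gifts.** Consider a ticket with home $p$ and at least $L$ successors. Each donor round $s$ has $|p-x_s|\le2w$, $|p-\mu_s|\le7w$ and $\mu_s\le1/2+5w$. Apply Azuma's inequality to its $L$ donors, and take a union bound over tickets. With probability at least $1-1/(2T)$, on the gifts to every such ticket,

- the identity gains at most $49w^2+4w\sqrt{\Lambda/L}\le50w^2$;
- the constant $1$ gains at most $49w^2-(1/2-5w)^2+2\sqrt{\Lambda/L}\le-1/5$.

Every member of $\mathcal G$ other than the identity differs from $1$ on gifts of total mass at most $K/L=1/20$. Its gain on these gifts is therefore at most $-1/10$.

**Private buckets.** Comparators take only three values on a private bucket's context. By (C.1), with probability at least $1-1/(2T)$, none gains more than $\Lambda$ on the ordinary rounds of any private bucket. Let $G_p$ be the identity's gain on those rounds. Work on both events.

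Call a private bucket *regular* if each of its tickets has at least $L$ predecessors and $L$ successors. In a regular bucket, the identity gains at most $G_p+50Qw^2$. If the bucket has $Q$ tickets, every other comparator gains at most $\Lambda-Q/10\le-\Lambda$. If it has fewer, it has no ordinary rounds, so $G_p=0$ and every other comparator gains at most zero. Its regret is thus at most $\max\{G_p,-\Lambda\}+50Qw^2$.

At most $6LQN$ private buckets are irregular. Each receives mass at most $2Q$ from tickets. Its regret is at most $\Lambda+2Q\le\max\{G_p,-\Lambda\}+3Q$.

Finally, (C.1) and Jensen's inequality give
$$\mathbb E\max\{G_p,-\Lambda\}\le2\log(1+e^{-\Lambda/2})\le2/T.$$
Failure of either event adds at most $(T+3M\Lambda)/T=O(1)$ to the expected bound. Summing over all buckets,
$$\mathbb E\,\mathrm{PSReg}=\widetilde O(KN+M/N^2)=\widetilde O(M^{7/9})=\widetilde O(T^{7/27}).$$
Lemma 2 completes the proof. □
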